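# Sharp Excitation Bounds for the Identification of Analytic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns single-trajectory identification of linearly parameterized nonlinear (LPN) systems with real-analytic features. Musavi, Guo, Dullerud and Li proved that random inputs excite such a system if it is stable and all noises are bounded and semi-continuous. They left open the size of the small-ball constants and the case of Gaussian noise. We give a formula for these constants that holds for every analytic feature map. Its exponent is an effective degree of the features, and we show that this exponent is optimal. The resulting least-squares bound allows unbounded noise and arbitrary measurable feedback, and it counts returns to a compact set instead of assuming stability. We also treat discrete and degenerate process noise, and obtain a necessary and sufficient condition for the small-ball property along bounded trajectories.

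**Index Terms.** System identification, non-asymptotic analysis, least squares, small-ball condition, analytic systems.

## I. Introduction

Finite-sample guarantees for system identification rest on excitation: the regressors must not concentrate near a hyperplane. For linear and bilinear systems, i.i.d. inputs provide it [3], [5]. For linearly parameterized nonlinear (LPN) systems
$$x_{t+1}=\Theta_*\phi(x_t,u_t)+w_t,$$
such non-active exploration can fail, which motivates planning the inputs actively [4].

Musavi et al. [1], [2] proved that non-active exploration works for real-analytic $\phi$. Their main theorem establishes the block-martingale small-ball (BMSB) condition with some constants $s_\phi,p_\phi>0$. Least-squares estimation (LSE) then converges at the rate $O(1/\sqrt T)$. They assume bounded noises, semi-continuity of both the process noise and the input perturbation, local input-to-state stability, and analytic feedback.

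Their constants come from a compactness argument, so the number of samples needed remains unknown. Explicit formulas, their dependence on the dimension, and Gaussian noise are listed as open problems in [1]. We therefore ask:

*Q: for analytic features, exactly when does non-active exploration succeed, and how much does it lose against active exploration?*

**Contributions.**

- We prove the BMSB condition with explicit constants for every analytic feature map (Theorem 1). This covers all systems in [1], and also unbounded noise and non-analytic, history-dependent policies. For Gaussian noise and inputs of standard deviation $\sigma$, the small-ball level is $M[e(1+32\rho/\sigma)]^{-d}$. Here $M$ bounds the features on a complex neighborhood of width $\rho$, and $d$ is their effective degree.
- We bound the LSE error without a stability assumption (Theorem 2). In particular, the rate $O(1/\sqrt T)$ holds under Gaussian noise and a drift condition (Corollary 1).
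- We remove semi-continuity of the process noise (Theorem 3). Along bounded trajectories, BMSB holds if and only if, from every state in the closure of the visited set, the features attainable by *some* inputs span the feature space.
- We prove that the exponent $d$ cannot be lowered, for the small-ball level or for the error of any estimator (Theorem 4).

**Related Work.** Apart from [1], [2], the closest work is that of Siriya et al. [6]. They allow unbounded noise and sub-exponentially growing trajectories, but they *assume* a regional small-ball condition. Our regular times localize BMSB in the same way, and we prove the condition with explicit constants. Asymptotic consistency for non-divergent nonlinear autoregressions is studied in [7]. General policies for linear plants are treated in [8]. Theorem 3 is a finite-sample relative of the classical principle that generic inputs are universal for analytic systems [9].

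Our analytic tools are classical. Restricting a function to rays from its maximum point is the method of Brudnyi and Ganzburg [10]. Our one-dimensional estimate follows the proof of the two-constants theorem [11]. Remez-type inequalities for analytic functions, in which a logarithmic growth ratio replaces the degree, appear in [12], [13]. Dimension-free sublevel estimates appear in [13], [14]. The regression step combines the small-ball method [3] with a self-normalized bound [15].

**Outline.** Section II gives the setting, Section III the results, and Section IV the main proofs. Section V contains the lower bounds. The Appendix proves the corollaries.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb S$ is the unit sphere of $\mathbb R^{n_\phi}$. A convex body is a compact convex set with nonempty interior. $\mathrm{TV}(f)$ is the total variation of $f\in L^1$. It equals $\int\|\nabla f\|$ for Lipschitz $f$, and $\mathrm{area}(\partial\mathcal Z)$ for the indicator of a convex body $\mathcal Z$.

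## II. Problem Formulation and Preliminaries

We consider
$$x_{t+1}=\Theta_*\phi(z_t)+w_t,\qquad u_t=\pi_t(z_0,\dots,z_{t-1},x_t)+\eta_t, \tag{1}$$
where $z_t=(x_t,u_t)\in\mathbb R^n$, $n=n_x+n_u$, and $x_0$ is deterministic. The map $\phi:\mathbb R^n\to\mathbb R^{n_\phi}$ is known and the matrix $\Theta_*$ is unknown. The policies $\pi_t$ are Borel functions, and $\pi_t\equiv0$ gives i.i.d. inputs. Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1},\eta_0,\dots,\eta_t$.

The LSE and its Gram matrix are
$$\hat\Theta_T=\arg\min_\Theta\sum_{t=0}^{T-1}\|x_{t+1}-\Theta\phi(z_t)\|^2,\qquad V_T=\sum_{t=0}^{T-1}\phi(z_t)\phi(z_t)^\top .$$
The *LSE restricted to a set* $\mathcal Z$ keeps only the terms with $z_t\in\mathcal Z$ in both sums.

### Conditions and Assumptions

**Condition on feature functions.** The assumption on the features is that of [1].

**Assumption 1.** The components of $\phi$ are real-analytic on $\mathbb R^n$ and linearly independent.

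The next two definitions quantify this assumption.

**Definition 1 (Complex Neighborhood).** Let $\mathcal Z\subset\mathbb R^n$ be a convex body. A triple $(\Omega,\rho,q)$ with $0<q<1$ is a *complex neighborhood* of $\mathcal Z$ if the following hold.

1. $\Omega\subset\mathbb C^n$ is open and convex, and $\mathcal Z\subset\Omega\subset\{z:\|\operatorname{Im}z\|<\rho\}$.
2. Let $z\in\mathcal Z$ and let $\theta\in\mathbb R^n$ be a unit vector. Let $\psi$ map the slice $\{\zeta\in\mathbb C:z+\zeta\theta\in\Omega\}$ conformally onto the unit disc, with $\psi(0)=0$. Then $|\psi(t)|\le q$ whenever $z+t\theta\in\mathcal Z$.

**Definition 2 (Effective Degree).** Suppose that $\phi$ extends holomorphically to $\Omega$, with $\|\phi\|\le M$ there. Set
$$\alpha=\min_{v\in\mathbb S}\max_{z\in\mathcal Z}|v^\top\phi(z)|,\qquad d=\frac{\log(M/\alpha)}{\log(1/q)} . \tag{2}$$
We call $d$ the *effective degree*.

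The identity theorem and compactness of $\mathbb S$ give $\alpha>0$. These quantities involve only the known features and the chosen sets. Below, $D$ is the diameter of $\mathcal Z$.

**Example 1 (Any Analytic Features).** For small $\rho$, the map $\phi$ has a bounded holomorphic extension to $\Omega=\{z\in\mathbb C^n:\operatorname{dist}(z,\mathcal Z)<\rho\}$. A slice contains the disc of radius $\rho$ around each $t$ with $z+t\theta\in\mathcal Z$. The Schwarz–Pick lemma gives $|\psi'(t)|/(1-|\psi(t)|^2)\le1/\rho$. Integrating shows that $q=\tanh(D/\rho)$ is valid. Hence Assumption 1 always yields a finite $d$.

**Example 2 (Tubes).** For $\Omega=\{\|\operatorname{Im}z\|<\rho\}$ we have $\psi(\zeta)=\tanh(\pi\zeta/(4\rho))$, so $q=\tanh(\pi D/(4\rho))$ is valid. For sinusoidal features with frequency vectors of norm at most $\omega$, take $\rho=D$ and $M=\sqrt{n_\phi}\,e^{\omega D}$. Then $d\le2.4\,(\omega D+\log(\sqrt{n_\phi}/\alpha))$.

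**Condition on noise distributions.** A law is *semi-continuous* if it is not carried by a Lebesgue null set. Call $f\ge0$ a *minorant* of a law $P$ if $\int f>0$ and $P(B)\ge\int_Bf$ for all Borel sets $B$. By the Lebesgue decomposition, a law is semi-continuous exactly when it has a minorant. After truncation, the minorant can be taken bounded and of bounded support.

**Assumption 2.** The sequences $\{w_t\}$ and $\{\eta_t\}$ are i.i.d. and mutually independent. The law of $\eta_t$ is semi-continuous, and $\mathbb Ee^{y^\top w_t}\le e^{\kappa^2\|y\|^2/2}$ for all $y$.

**Assumption 3.** The law of $w_t$ is semi-continuous.

Assumption 3 is dropped in Section III-C. When it holds, fix minorants $f_w$ and $f_\eta$ of the two laws.

**Definition 3 (Noise Constant).** $L$ denotes any one of the following numbers that applies and is finite:

- (a) $\|f_w\|_\infty\|f_\eta\|_\infty\,\mathrm{area}(\partial\mathcal Z)$, for arbitrary policies;
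- (b) $\mathrm{TV}(f_w)+\sqrt{1+K^2}\,\mathrm{TV}(f_\eta)$, if every $\pi_t$ is $K$-Lipschitz in $x_t$;
- (c) $2/\sigma$, if $\pi_t\equiv0$ and $f_w,f_\eta$ are Gaussian densities with covariances $\succeq\sigma^2I$.

Bounded minorants always make (a) available. If the noise coordinates are independent and uniform on $[-\sigma,\sigma]$, then (b) equals $(n_x+\sqrt{1+K^2}\,n_u)/\sigma$.

**Recurrence in place of stability.** Given $\mathcal F_t$, the law of $z_{t+1}$ has the minorant
$$f_t(x,u)=f_w\big(x-\Theta_*\phi(z_t)\big)\,f_\eta\big(u-\pi_{t+1}(z_0,\dots,z_t,x)\big). \tag{3}$$

**Definition 4 (Regular Times).** Fix $m\in(0,1]$. The time $t$ is *regular* if the event $\mathcal A_t=\{\int_{\mathcal Z}f_t\ge m\}\in\mathcal F_t$ occurs.

If the minorants are probability densities, regularity means $\mathbb P(z_{t+1}\in\mathcal Z\mid\mathcal F_t)\ge m$. If the trajectory stays in $\mathcal Z$ almost surely, all times are regular with $m=\int f_w\int f_\eta$. Under the assumptions of [1], this is the case for a sufficiently large ball $\mathcal Z$ [1, Lemma 1].

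## III. Theoretical Results

### A. Block-Martingale Small-Ball Condition

Following [3], the features satisfy the $(k,\Gamma,p)$-BMSB condition, with $\Gamma\succ0$ and $p>0$, if for all $t\ge0$ and $v\in\mathbb S$,
$$\frac1k\sum_{j=1}^k\mathbb P\Big(|v^\top\phi(z_{t+j})|\ge\sqrt{v^\top\Gamma v}\ \Big|\ \mathcal F_t\Big)\ge p\quad\text{a.s.}$$

**Theorem 1 (Explicit BMSB).** *Let Assumptions 1–3 hold. For $0<p<m$, set*
$$s=M\left[e\left(1+\frac{4\rho L}{m-p}\right)\right]^{-d}. \tag{4}$$
*Then for all $t\ge0$ and $v\in\mathbb S$,*
$$\mathbb P\big(z_{t+1}\in\mathcal Z,\ |v^\top\phi(z_{t+1})|\ge s\ \big|\ \mathcal F_t\big)\ge p\quad\text{a.s. on }\mathcal A_t. \tag{5}$$
*In particular, if the trajectory stays in $\mathcal Z$ and $m=\int f_w\int f_\eta$, then the $(1,s^2I,p)$-BMSB condition holds.*

The proof is in Section IV-A. We make three comments.

First, Theorem 1 contains the open-loop and closed-loop BMSB results of [1], with $s_\phi=s$ and $p_\phi=p$. The set-membership bounds of [1] are expressed through these constants, so they become explicit as well.

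Second, no exploration confined to $\mathcal Z$ can achieve a small-ball level above $\alpha$, by (2). Formula (4) can be written as
$$\frac sM=\Big(\frac\alpha M\Big)^{\gamma},\qquad \gamma=\frac{1+\log\big(1+4\rho L/(m-p)\big)}{\log(1/q)} .$$
Thus non-active exploration loses at most a power, and $\gamma$ grows only logarithmically in $L$.

Third, suppose that the features are polynomials of degree at most $\nu$. In Example 1, take $M=C\rho^\nu$ and let $\rho\to\infty$. Then $d\to\nu$ and $q\rho\to D$. Since $M=\alpha q^{-d}$, and (5) is preserved under limits of $s$, we may use
$$s=\alpha\Big(\frac{m-p}{4eDL}\Big)^{\nu}.$$

### B. Convergence Rates of Least Squares Estimation

Let $\phi_{\max}=\max_{\mathcal Z}\|\phi\|\le M$.

**Theorem 2 (Convergence Rate of LSE).** *In the setting of Theorem 1, fix $T$, $\delta\in(0,1)$ and a number*
$$N\ge\frac8p\Big(n_\phi\log\Big(1+\frac{4\phi_{\max}}s\Big)+\log\frac2\delta\Big). \tag{6}$$
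*Outside an event of probability at most $\delta$, the following holds. If at least $N$ of the times $0,\dots,T-2$ are regular, then*
$$\|\hat\Theta_T-\Theta_*\|\le\frac{8\kappa}{s\sqrt{pN}}\sqrt{4n_x+2\log\frac2\delta+n_\phi\log\Big(1+\frac{8\operatorname{tr}V_T}{pNs^2}\Big)} . \tag{7}$$
*The same statement holds for the LSE restricted to $\mathcal Z$, for which $\operatorname{tr}V_T\le T\phi_{\max}^2$.*

The proof is in Section IV-B. In the setting of [1], we can take $N=T-1$, and (7) is an explicit $O(1/\sqrt T)$ bound. The next result treats Gaussian noise.

**Corollary 1 (Gaussian Noise).** *Let Assumptions 1 and 2 hold, with $x_0=0$, $u_t=\eta_t$ and $(w_t,\eta_t)\sim\mathcal N(0,\sigma^2I_n)$. Suppose that*
$$\|\Theta_*\phi(x,u)\|\le a\|x\|+b\|u\|+c$$
*for some $0\le a<1$ and $b,c\ge0$. Let $\mathcal Z$ contain the ball around the origin of radius*
$$r=\frac{3\big(c+2(1+b)\sigma\sqrt n\big)}{1-a}.$$
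*Put*
$$p=\tfrac12,\qquad s=M\big[e(1+32\rho/\sigma)\big]^{-d},\qquad N=\tfrac{T-1}2,\qquad\kappa=\sigma .$$
*If (6) holds, then (7) holds with probability at least $1-2\delta$.*

The proof is in Appendix A. The restricted LSE therefore has rate $O(1/\sqrt T)$, however fast the features grow at infinity. By Markov's inequality, so does the ordinary LSE if $\sup_t\mathbb E\|\phi(z_t)\|^2<\infty$.

### C. Discrete and Degenerate Process Noise

We now drop Assumption 3. The process noise may be discrete, act on a few coordinates, or vanish. Excitation must then pass from the input through the dynamics.

**Assumption 4.** There is a finite nondecreasing function $\bar\pi$ such that $\|\pi_t(z_0,\dots,z_{t-1},x)\|\le\bar\pi(\|x\|)$ for all $t$ and all arguments.

Let $\mathcal W$ be the support of $w_t$. Let $\Phi_j(x,\mathbf u,\mathbf w)$ be the feature vector at step $j\ge0$ when the true system starts at $x$ and receives the inputs $\mathbf u=(u_0,u_1,\dots)$ and disturbances $\mathbf w=(w_0,w_1,\dots)$.

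**Definition 5 (Explorable State).** A state $x$ is *explorable* if the vectors $\Phi_j(x,\mathbf u,\mathbf w)$, over all $j\ge0$, $u_i\in\mathbb R^{n_u}$ and $w_i\in\mathcal W$, span $\mathbb R^{n_\phi}$.

The inputs in this definition may be arbitrarily large and may be chosen with knowledge of $\Theta_*$.

**Theorem 3 (Characterization of Excitation).** *Let Assumptions 1, 2 and 4 hold.*

*(i) For every compact set $\mathcal X$ of explorable states, there are an integer $k$ and constants $s,p,M>0$ such that, for all $t\ge0$ and $v\in\mathbb S$, almost surely on $\{x_{t+1}\in\mathcal X\}$,*
$$\mathbb P\big(\exists j\in\{1,\dots,k\}:\ \|\phi(z_{t+j})\|\le M,\ |v^\top\phi(z_{t+j})|\ge s\ \big|\ \mathcal F_t,w_t\big)\ge p. \tag{8}$$
*Let $N$ satisfy (6) with $M$ in place of $\phi_{\max}$ and $\delta/k$ in place of $\delta$. Outside an event of probability at most $\delta$, (7) holds whenever at least $kN$ of the states $x_1,\dots,x_{T-k}$ lie in $\mathcal X$.*

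*(ii) If $x_0$ is not explorable, there is $v\in\mathbb S$ such that all matrices $\Theta_*+yv^\top$, $y\in\mathbb R^{n_x}$, generate the same data under every exploration method, active or not.*

*(iii) Suppose that $w_t$, $\eta_t$ and $x_t$ are uniformly bounded. Let $\mathcal X$ be the smallest closed set that almost surely contains every $x_t$. Then BMSB holds for some $(k,\Gamma,p)$ if and only if every state of $\mathcal X$ is explorable.*

The proof is in Section IV-C. It yields a dichotomy when the system can return to its initial state.

**Corollary 2.** *In the setting of (iii), suppose that each $x\in\mathcal X$ can be brought arbitrarily close to $x_0$ by some inputs and some disturbances in $\mathcal W$. Then either LSE under (1) converges at the rate $O(1/\sqrt T)$, or no exploration method can identify $\Theta_*$.*

The proof is in Appendix B. The return condition holds, for instance, if $0\in\mathcal W$ and some feedback drives the noise-free system asymptotically to $x_0$ from all of $\mathcal X$.

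A state is explorable whenever the states reachable from it form a set of positive measure, because a nonzero analytic function has a null zero set. This covers semi-continuous $w_t$. It also covers systems excluded in [1], such as a pendulum disturbed only through its torque, or $x_{t+1}=a\sin x_t+bu_t+w_t$ with $b\ne0$ and $w_t=\pm\pi$.

If $0\in\mathcal W$, the controllability assumption of [4, Assumption 4] also makes every state explorable. For analytic features and bounded trajectories, the rate $T^{-1/2}$ then needs none of the planning, small noise or warm start used in [4], although the constant may be worse.

## IV. Main Proofs

### A. Proof of Theorem 1

Call a Borel set $E\subset\mathbb R^n$ *$\ell$-thin* if there is a point from which every ray meets $E$ in a set of length at most $\ell$. We show that sublevel sets of $v^\top\phi$ are thin, and that thin sets have small probability.

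**Step 1: A one-dimensional estimate.**

**Lemma 1.** *Let $S\subset\{|\operatorname{Im}\zeta|<\rho\}$ be open and convex, with $0\in S$. Let $\psi$ map $S$ conformally onto the unit disc, with $\psi(0)=0$. Let $A\subset S\cap\mathbb R$ be compact, of length $\ell>0$, with $|\psi|\le q$ on $A$. If $h$ is holomorphic on $S$, $|h|\le1$ and $|h(0)|\ge q^d$, then*
$$\max_A|h|\ge\big[e(1+4\rho/\ell)\big]^{-d}.$$

*Proof.* Define the Green function of $S$ and its average over $A$:
$$G(\zeta,t)=\log\left|\frac{1-\overline{\psi(t)}\psi(\zeta)}{\psi(\zeta)-\psi(t)}\right|,\qquad U(\zeta)=\frac1\ell\int_AG(\zeta,t)\,dt .$$
The function $U$ is harmonic on $S\setminus A$ and tends to $0$ as $|\psi(\zeta)|\to1$. Also $U(0)\ge\log(1/q)$.

For $t\in A$, the map $\zeta\mapsto(\zeta-t)/(\zeta-t-2i\rho)$ sends $S$ into the unit disc and vanishes at $t$. By the Schwarz–Pick lemma, its modulus is at most $e^{-G(\zeta,t)}$. Hence
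$$G(\zeta,t)\le\log\Big(1+\frac{2\rho}{|\operatorname{Re}\zeta-t|}\Big).$$
Among sets of length $\ell$, the integral of the right side is largest on the interval centered at $\operatorname{Re}\zeta$. Therefore, on all of $S$,
$$U\le\frac2\ell\int_0^{\ell/2}\log\frac{t+2\rho}t\,dt\le1+\log\Big(1+\frac{4\rho}\ell\Big)=:\Lambda .$$

Write $\max_A|h|=e^{-\beta}$. Then $0\le\beta<\infty$, because $h\not\equiv0$. The function $W=\log|h|+\beta U/\Lambda$ is subharmonic on $S\setminus A$. Since $h$ is continuous and $U\le\Lambda$, both $W$ and its upper limits are nonpositive on $A$. Its upper limit as $|\psi(\zeta)|\to1$ is also nonpositive. The maximum principle, transported to the disc by $\psi$, gives $W\le0$ on $S$. At $\zeta=0$ we obtain
$$\frac\beta\Lambda\log\frac1q\le\log\frac1{|h(0)|}\le d\log\frac1q .$$
Thus $\beta\le d\Lambda$. ∎

**Step 2: Sublevel sets are thin.** The next lemma holds in any dimension.

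**Lemma 2.** *Let $(\Omega,\rho,q)$ be a complex neighborhood of $\mathcal Z$. Let $g$ be holomorphic on $\Omega$, with $|g|\le M$ and $\max_{\mathcal Z}|g|\ge Mq^d$. For every $\ell>0$, the set*
$$E=\big\{z\in\mathcal Z:\ |g(z)|<M[e(1+4\rho/\ell)]^{-d}\big\}$$
*is $\ell$-thin.*

*Proof.* Let $z^*$ maximize $|g|$ on $\mathcal Z$. Suppose that $\{t\ge0:z^*+t\theta\in E\}$ has length greater than $\ell$ for some unit vector $\theta$. This set contains a compact set $A$ of length $\ell'\ge\ell$. Apply Lemma 1 to $h(\zeta)=g(z^*+\zeta\theta)/M$ on the corresponding slice. It gives
$$\max_A|h|\ge[e(1+4\rho/\ell')]^{-d}\ge[e(1+4\rho/\ell)]^{-d},$$
which contradicts the definition of $E$. ∎

**Step 3: Thin sets have small probability.**

**Lemma 3.** *Let $E\subset\mathbb R^n$ be $\ell$-thin.*

*(i) For $f\in L^1$, we have $\int_E|f|\le\ell\,\mathrm{TV}(f)$. In particular, if $E$ lies in a convex body $\mathcal Z$, its volume is at most $\ell\,\mathrm{area}(\partial\mathcal Z)$.*

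*(ii) A Gaussian law with any mean and covariance $\succeq\sigma^2I$ gives $E$ probability at most $2\ell/\sigma$.*

*(iii) If $E\subset\mathcal Z$, the function (3) satisfies $\int_Ef_t\le L\ell$.*

*Proof.* Place the center of the rays at the origin. Polar coordinates give
$$\int_E|f|\le\ell\int_{\|\theta\|=1}\ \sup_{t>0}\,t^{n-1}|f(t\theta)|\,d\theta . \tag{9}$$

(i) If $f$ is smooth and compactly supported, then
$$t^{n-1}|f(t\theta)|\le\int_t^\infty \tau^{n-1}\|\nabla f(\tau\theta)\|\,d\tau ,$$
and (9) gives the claim. Any $f$ of finite variation is an $L^1$ limit of such functions whose total variations tend to $\mathrm{TV}(f)$. The volume bound is the case $f=\mathbf 1_{\mathcal Z}$.

(ii) The law is a mixture of translates of $\mathcal N(0,\sigma^2I)$. After scaling, it suffices to treat the density $f$ of $Y\sim\mathcal N(\mu,I)$. If $n\le4$, use (i) and $\mathrm{TV}(f)=\mathbb E\|Y-\mu\|\le2$.

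Let $n\ge5$, and put $F_\theta(t)=t^{n-1}f(t\theta)$. Both $F_\theta$ and $F_\theta'$ vanish at $0$ and at $\infty$. In particular, $\sup F_\theta\le\frac12\int|F_\theta'|$. Since $-(\log F_\theta)''=1+(n-1)/t^2$, integration by parts gives
$$\iint\frac{(F_\theta')^2}{F_\theta}\,dt\,d\theta=1+(n-1)\,\mathbb E\|Y\|^{-2}.$$
This is at most $3$, because
$$\mathbb E\|Y\|^{-2}=\int_0^\infty\mathbb Ee^{-\tau\|Y\|^2}d\tau\le\int_0^\infty(1+2\tau)^{-n/2}d\tau=\frac1{n-2}.$$
As $\iint F_\theta=1$, Cauchy–Schwarz gives $\iint|F_\theta'|\le\sqrt3$. Hence the right side of (9) is at most $\sqrt3\,\ell/2$.

(iii) Cases (a) and (c) of Definition 3 follow from (i) and (ii), respectively. In case (b), first let $f_w$ and $f_\eta$ be smooth and compactly supported. With the arguments as in (3), the chain rule gives, almost everywhere,
$$\|\nabla f_t\|\le\|\nabla f_w\|\,|f_\eta|+\sqrt{1+K^2}\,|f_w|\,\|\nabla f_\eta\| .$$
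Integrate first in $u$, then in $x$, and apply (i). The general case follows by the approximation used in (i), since the change of variables in (3) preserves volume and both minorants have mass at most one. ∎

**Step 4: Conclusion.** Fix $v\in\mathbb S$, and put $g=v^\top\phi$ and $\ell=(m-p)/L$. By (2), $\max_{\mathcal Z}|g|\ge\alpha=Mq^d$. Lemma 2 shows that $E=\{z\in\mathcal Z:|g(z)|<s\}$ is $\ell$-thin. On $\mathcal A_t$, Lemma 3(iii) gives
$$\mathbb P(z_{t+1}\in\mathcal Z\setminus E\mid\mathcal F_t)\ge\int_{\mathcal Z}f_t-\int_Ef_t\ge m-L\ell=p .$$
This is (5). ∎

### B. Proof of Theorem 2

We use the following published bound.

**Proposition 1 ([15, Theorem 1]).** *Let $X_t$ be $\mathcal F_t$-measurable vectors. Let $\epsilon_t$ be $\mathcal F_{t+1}$-measurable scalars with $\mathbb E[e^{\tau\epsilon_t}\mid\mathcal F_t]\le e^{\kappa^2\tau^2/2}$ for all real $\tau$. Put $V=\sum_{t<T}X_tX_t^\top$. For fixed $\lambda,\delta'>0$, with probability at least $1-\delta'$,*
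$$\Big\|(V+\lambda I)^{-1/2}\sum_{t<T}X_t\epsilon_t\Big\|^2\le\kappa^2\Big(\log\det(I+V/\lambda)+2\log\frac1{\delta'}\Big).$$

We state the next lemma for blocks so that it also serves Theorem 3.

**Lemma 4.** *Let Assumption 2 hold. Let $z_t$ be adapted to a filtration $\mathcal G_t$, let $\mathcal A_t\in\mathcal G_t$, and let $\|\phi\|\le\phi_{\max}$ on a Borel set $\mathcal Z$. For $v\in\mathbb S$, define*
$$B_t(v)=\{\exists j\in\{1,\dots,k\}:\ z_{t+j}\in\mathcal Z,\ |v^\top\phi(z_{t+j})|\ge s\}.$$
*Suppose that $\mathbb P(B_t(v)\mid\mathcal G_t)\ge p$ a.s. on $\mathcal A_t$, for all $t$ and $v$. Let $N$ satisfy (6) with $\delta/k$ in place of $\delta$. Outside an event of probability at most $\delta$, (7) holds whenever at least $kN$ of the events $\mathcal A_0,\dots,\mathcal A_{T-1-k}$ occur. The same holds for the restricted LSE.*

*Proof.* We first bound $V_T$ from below. Fix $v$ and a residue class $J\subset\{0,\dots,T-1-k\}$ modulo $k$. Let $Y_t$ be the indicator of $\mathcal A_t\cap B_t(v)$. It is $\mathcal G_{t+k}$-measurable, and
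$$\mathbb E[2^{-Y_t}\mid\mathcal G_t]\le1-\tfrac p2\mathbf 1_{\mathcal A_t}\le\exp\big(-\tfrac p2\mathbf 1_{\mathcal A_t}\big).$$
Successive conditioning gives $\mathbb E\prod_{t\in J}2^{-Y_t}\exp(\frac p2\mathbf 1_{\mathcal A_t})\le1$. By Markov's inequality,
$$\mathbb P\Big(\sum_{t\in J}\mathbf 1_{\mathcal A_t}\ge N,\ \sum_{t\in J}Y_t\le\frac{pN}2\Big)\le e^{-(1-\log2)pN/2}\le e^{-pN/8}. \tag{10}$$

Take an $s/(2\phi_{\max})$-net of $\mathbb S$ with at most $(1+4\phi_{\max}/s)^{n_\phi}$ points. By the choice of $N$, with probability at least $1-\delta/2$, the event in (10) occurs for no net point and no residue class.

Suppose that this is so and that at least $kN$ of the events $\mathcal A_t$ occur. Some residue class contains at least $N$ of them, and its blocks are disjoint. Hence each net point $v$ has at least $pN/2$ distinct times $t<T$ with $z_t\in\mathcal Z$ and $|v^\top\phi(z_t)|\ge s$. At these times, every unit vector $v'$ within $s/(2\phi_{\max})$ of $v$ satisfies $|v'^\top\phi(z_t)|\ge s/2$. Therefore
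$$V_T\succeq\lambda I,\qquad\lambda=pNs^2/8 .$$

Next, put $R=\sum_{t<T}\phi(z_t)w_t^\top$. Apply Proposition 1 with $\epsilon_t=y^\top w_t$ and $\delta'=5^{-n_x}\delta/2$, for every $y$ in a $\frac12$-net of the unit sphere of $\mathbb R^{n_x}$ with at most $5^{n_x}$ points. With probability at least $1-\delta/2$,
$$\|(V_T+\lambda I)^{-1/2}R\|\le2\kappa\sqrt{n_\phi\log(1+\operatorname{tr}V_T/\lambda)+4n_x+2\log(2/\delta)} .$$
If $V_T\succeq\lambda I$, then $V_T+\lambda I\preceq2V_T$, and
$$\|\hat\Theta_T-\Theta_*\|=\|V_T^{-1}R\|\le\sqrt{2/\lambda}\,\|(V_T+\lambda I)^{-1/2}R\| .$$
This gives (7). For the restricted LSE, use the regressors $\phi(z_t)\mathbf 1\{z_t\in\mathcal Z\}$ throughout. ∎

Theorem 2 follows from (5) and Lemma 4 with $k=1$ and $\mathcal G_t=\mathcal F_t$. ∎

### C. Proof of Theorem 3

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $w_t$. Then $x_{t+1}$ is $\mathcal G_t$-measurable.

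**Step 1: What the best inputs achieve.** For each $(x,v)\in\mathcal X\times\mathbb S$, explorability gives $j,\mathbf u,\mathbf w$ with $|v^\top\Phi_j(x,\mathbf u,\mathbf w)|>0$. At least half of this value persists when $(x,v)$ varies in a small neighborhood and $w_0,\dots,w_{j-1}$ vary in small balls. These balls have positive probability, because their centers lie in $\mathcal W$.

Take a finite subcover of $\mathcal X\times\mathbb S$. We obtain an integer $k$, numbers $\alpha_0,p_0>0$, and closed balls $\mathcal U\subset\mathbb R^{n_u}$ and $\mathcal B\subset\mathbb R^{n_x}$ such that, for all $(x,v)\in\mathcal X\times\mathbb S$,
$$\mathbb P_{\mathbf w}\Big(\mathbf w\in\mathcal B^k,\ \max_{j<k}\ \max_{\mathbf u\in\mathcal U^k}|v^\top\Phi_j(x,\mathbf u,\mathbf w)|\ge\alpha_0\Big)\ge p_0 . \tag{11}$$
Here $\mathbf w$ consists of $k$ independent disturbances.

**Step 2: The law of the actual inputs.** Fix a bounded minorant $f_\eta$ of bounded support. Write $\mathbf w=(w_{t+1},\dots,w_{t+k})$ and $\mathbf u=(u_{t+1},\dots,u_{t+k})$. Suppose that $x_{t+1}\in\mathcal X$, $\mathbf w\in\mathcal B^k$, and $\eta_{t+1},\dots,\eta_{t+k}\in\operatorname{supp}f_\eta$. Assumption 4 and induction over the $k$ steps bound $\mathbf u$, uniformly in $t$ and in the past. Enlarge $\mathcal U$ so that $\mathbf u\in\mathcal U^k$ in this case. This preserves (11).

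Condition on $\mathcal G_t$ and $\mathbf w$, with $x_{t+1}\in\mathcal X$ and $\mathbf w\in\mathcal B^k$. The $k$ perturbations remain i.i.d. with their original law. Each difference $u_{t+j}-\eta_{t+j}$ is now a Borel function of the earlier inputs. By Fubini's theorem, the map from perturbations to inputs is a volume-preserving bijection.

Hence the conditional law of $\mathbf u$ has a minorant supported in $\mathcal U^k$, bounded by $\|f_\eta\|_\infty^k$, and of mass $m_0=(\int f_\eta)^k$. By Lemma 3(i), every $\ell$-thin set $E\subset\mathcal U^k$ satisfies
$$\mathbb P(\mathbf u\in\mathcal U^k\setminus E\mid\mathcal G_t,\mathbf w)\ge m_0-L_0\ell,\qquad L_0=\|f_\eta\|_\infty^k\,\mathrm{area}\big(\partial(\mathcal U^k)\big). \tag{12}$$

**Step 3: Proof of (i).** The maps $\Phi_0,\dots,\Phi_{k-1}$ do not involve the policy and are jointly real-analytic. They extend holomorphically to a neighborhood of the compact set $\mathcal X\times\mathcal U^k\times\mathcal B^k$. So there are $\rho,M>0$ such that each $\Phi_j(x,\cdot,\mathbf w)$ is holomorphic and bounded by $M$ within distance $\rho$ of $\mathcal U^k$, uniformly over $\mathcal X\times\mathcal B^k$. Take $q$ from Example 1, applied to $\mathcal U^k$, and set
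$$d_0=\frac{\log(M/\alpha_0)}{\log(1/q)},\qquad s=M\Big[e\Big(1+\frac{8\rho L_0}{m_0}\Big)\Big]^{-d_0},\qquad p=\frac{p_0m_0}2 . \tag{13}$$

Fix $\mathbf w$ in the event in (11) for $x=x_{t+1}$, and let $j$ attain the maximum there. Apply Lemma 2 to $g=v^\top\Phi_j(x,\cdot,\mathbf w)$ with $\ell=m_0/(2L_0)$. By (12), with conditional probability at least $m_0/2$,
$$\|\phi(z_{t+1+j})\|\le M\quad\text{and}\quad|v^\top\phi(z_{t+1+j})|\ge s .$$
Integrating over $\mathbf w$ proves (8). The error bound follows from Lemma 4 with $\mathcal A_t=\{x_{t+1}\in\mathcal X\}$ and $\mathcal Z=\{z:\|\phi(z)\|\le M\}$.

**Step 4: Proof of (ii).** Choose $v\in\mathbb S$ orthogonal to all the vectors in Definition 5 for $x=x_0$. Under any exploration method, the true trajectory satisfies $v^\top\phi(z_t)=0$ for all $t$, almost surely. By induction, $\Theta_*+yv^\top$ generates the same trajectory from the same randomness.

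**Step 5: Proof of (iii).** If all states of $\mathcal X$ are explorable, then (8) holds at every time. Conditioning on $\mathcal F_t$ and using a union bound gives the $(k,s^2I,p/k)$-BMSB condition.

Conversely, suppose that $x\in\mathcal X$ is not explorable, and choose $v$ for $x$ as in Step 4. Fix any $k$ and $\Gamma\succ0$. The actual inputs and disturbances lie in fixed compact sets. By uniform continuity, there is an open set $O\ni x$ such that
$$|v^\top\Phi_j(x',\mathbf u,\mathbf w)|<\sqrt{v^\top\Gamma v}$$
for all $x'\in O$, all $j\le k$, all such inputs, and all disturbances in $\mathcal W$. Minimality of $\mathcal X$ gives a time $t$ with $\mathbb P(x_t\in O)>0$. On the $\mathcal F_t$-measurable event $\{x_t\in O\}$, every term of the BMSB sum vanishes. ∎

## V. More Discussions on Sharpness and Assumptions

### A. Optimality of the Exponent

Fix the dimensions $n_x,n_u\ge1$, an integer $\nu\ge1$, and $\rho,D>0$. Consider the single feature
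$$\phi(x,u)=\tanh^\nu\Big(\frac{\pi u^{(1)}}{4\rho}\Big), \tag{14}$$
where $u^{(1)}$ is the first input coordinate. Let $\|\Theta_*\|\le\rho$, $x_0=0$ and $u_t=\eta_t$.

**Theorem 4 (Lower Bounds).** *For this system, let $(w_t,\eta_t)\sim\mathcal N(0,\sigma^2I_n)$.*

*(i) As $\sigma\to0$, Corollary 1 applies with $d\to\nu$ and $s=(1+o(1))\big(\sigma/(32e\rho)\big)^\nu$. On the other hand,*
$$\mathbb P\big(|\phi(z_{t+1})|\ge(\sigma/\rho)^\nu\mid\mathcal F_t\big)<\tfrac12 .$$

*(ii) Let $0<\varepsilon\le\rho/3$ and $0<\delta<1/4$. Suppose that an estimator has error at most $\varepsilon$ with probability at least $1-\delta$ for every $\|\Theta_*\|\le\rho$. Then*
$$T\ge\frac{2\sigma^2}{9\varepsilon^2}\Big(\frac{\rho^2}{\nu\sigma^2}\Big)^{\nu}\log\frac1{4\delta}. \tag{15}$$

*Proof.* (i) We have $\|\Theta_*\phi(x,u)\|\le\|u\|$, so Corollary 1 applies with $r=12\sigma\sqrt n$. Let $\mathcal Z$ be the ball that has the segment $[-r,D]$ of the $u^{(1)}$-axis as a diameter. When $r\le D$, it contains the ball of radius $r$ around the origin. The tube of Example 2 gives
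$$M=1,\qquad\alpha=\tanh^\nu\frac{\pi D}{4\rho},\qquad q=\tanh\frac{\pi(D+r)}{4\rho}.$$
Thus $d=\nu+O(\sigma)$, which gives the asymptotic formula for $s$. Moreover,
$$|\phi(z_t)|\le\big(\pi|\eta_t^{(1)}|/(4\rho)\big)^\nu. \tag{16}$$
Reaching the level $(\sigma/\rho)^\nu$ therefore requires $|\eta_{t+1}^{(1)}|>\sigma$, which has probability less than $1/2$.

(ii) By (16) and $(2\nu-1)!!\le\nu^\nu$, we have $\mathbb E\phi(z_t)^2\le(\nu\sigma^2/\rho^2)^\nu$. Let $P$ and $Q$ be the laws of the data for $\Theta_*=0$ and for a parameter of norm $3\varepsilon$. The chain rule gives
$$\mathrm{KL}(P\|Q)\le\frac{9\varepsilon^2T}{2\sigma^2}\Big(\frac{\nu\sigma^2}{\rho^2}\Big)^\nu .$$
The Bretagnolle–Huber inequality [16] states that $P(B)+Q(B^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $B$. For $B=\{\|\hat\Theta\|>\varepsilon\}$, the left side is at most $2\delta$. This gives (15). ∎

For fixed $\nu$ and dimensions, Corollary 1 and (15) agree as $\sigma\to0$, up to a constant and a factor $\log(1/\sigma)$. Hence $d$ in (4) cannot be replaced by $cd$ for any $c<1$.

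The exponent is also optimal under the assumptions of [1]. Take $n_x=n_u=1$, with both noises uniform on $[-\sigma,\sigma]$. The same construction with $r=3\sigma$, $m=1$, $p=1/2$ and $L=2/\sigma$ gives $s=(1+o(1))(\sigma/(16e\rho))^\nu$. By (16), $|\phi(z_t)|$ never exceeds $(\sigma/\rho)^\nu$.

These are worst-case statements. For a particular family, such as bilinear systems [5], a specialized analysis can give better constants.

### B. Dependence on the Dimension

Remark 1 of [1] exhibits smooth features with exponential sample complexity under Gaussian noise, and leaves the analytic case open. Both behaviors occur for analytic features.

By Corollary 1, the sample complexity of the restricted LSE is polynomial in $n$ if $d$ is bounded and $n_\phi$, $\rho/\sigma$ and $\sigma/M$ are polynomially bounded.

In contrast, take (14) with $\sigma=1$, $\nu=n$ and $\rho=2\sqrt n$. Then (15) grows like $4^n$. Now apply instead the constant input $u^{(1)}=(2\rho/\pi)\log(4n)$. It gives $\phi\ge(1-\frac1{2n})^n\ge\frac12$, so the LSE error is centered Gaussian with covariance $\preceq(4/T)I$. Active exploration thus needs only $O((n_x+\log(1/\delta))/\varepsilon^2)$ samples. Analyticity alone therefore does not exclude an exponential gap.

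### C. The Role of Recurrence

Some recurrence condition is necessary in Theorem 2. Consider
$$x_{t+1}=2x_t+\vartheta e^{-x_t^2}+u_t+w_t,\qquad x_0=0,$$
with independent standard Gaussian $u_t$ and $w_t$. For $\vartheta=0$, the state $x_t$ is centered Gaussian with variance $2(4^t-1)/3$, so $\mathbb Ee^{-2x_t^2}\le2^{-t}$. The KL divergence of this law from the law with parameter $\vartheta$ is $\frac{\vartheta^2}2\sum_{t<T}\mathbb Ee^{-2x_t^2}\le\vartheta^2$ for every $T$. By the Bretagnolle–Huber inequality, no estimator of $\vartheta$ is consistent.

## VI. Conclusion

We obtained explicit small-ball constants, with an optimal exponent, for all analytic LPN systems. They give least-squares guarantees under unbounded noise and general feedback. For discrete or degenerate process noise, explorability characterizes BMSB along bounded trajectories.

Two quantitative questions remain. The constants (13) are explicit only in terms of the multi-step quantities in their proof, including the benchmark (11), which we obtain by compactness. Also, for policies that are not Lipschitz, the constant in Definition 3(a) can be exponential in the dimension, and we do not know whether this loss is necessary.

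## Appendix

### A. Proof of Corollary 1

Use the Gaussian densities as minorants, with $m=3/4$, $p=1/2$ and $L=2/\sigma$. Then (4) is the stated value of $s$.

Put $\mu_t=\Theta_*\phi(z_t)$ and $\xi_t=(w_{t-1},\eta_t)$, with $\mu_{-1}=w_{-1}=0$. Then $z_{t+1}=(\mu_t,0)+\xi_{t+1}$. Markov's inequality gives $\mathbb P(\|\xi_{t+1}\|>2\sigma\sqrt n)\le1/4$, and $2\sigma\sqrt n\le r/3$. So $t$ is regular whenever $\|\mu_t\|\le2r/3$.

The drift condition gives
$$\|\mu_t\|\le a\|\mu_{t-1}\|+(1+b)\|\xi_t\|+c .$$
Let $T'=T-1$. By Gaussian concentration, $\sum_{t<T'}\|\xi_t\|^2\le4\sigma^2nT'$ except with probability $e^{-nT'/2}$, which is at most $\delta$ by (6). On this event, Cauchy–Schwarz and summation of the recursion give
$$\frac1{T'}\sum_{t<T'}\|\mu_t\|\le\frac{c+2(1+b)\sigma\sqrt n}{1-a}=\frac r3 .$$
At least $T'/2$ of these times are therefore regular, and Theorem 2 applies. ∎

### B. Proof of Corollary 2

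If every state of $\mathcal X$ is explorable, apply Theorem 3(i) with $N=(T-k)/k$. The features are bounded along the trajectory, so $\operatorname{tr}V_T=O(T)$ and (7) is $O(1/\sqrt T)$.

Otherwise, for some $v\in\mathbb S$, the set
$$S_v=\{x:\ v^\top\Phi_j(x,\mathbf u,\mathbf w)=0\text{ for all }j\ge0,\ u_i\in\mathbb R^{n_u},\ w_i\in\mathcal W\}$$
meets $\mathcal X$. This set is closed and contains every state reachable from one of its points. The return condition gives $x_0\in S_v$, and Theorem 3(ii) applies. ∎

## References

[1] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[2] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees," *NeurIPS*, 2024, arXiv:2411.00656.

[3] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

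[4] H. Mania, M. I. Jordan, and B. Recht, "Active learning for nonlinear system identification with guarantees," *J. Mach. Learn. Res.*, vol. 23, 2022, arXiv:2006.10277.

[5] Y. Sattar, S. Oymak, and N. Ozay, "Finite sample identification of bilinear dynamical systems," *IEEE CDC*, 2022.

[6] S. Siriya, J. Zhu, D. Nešić, and Y. Pu, "Non-asymptotic bounds for closed-loop identification of sub-exponentially growing nonlinear stochastic systems," arXiv:2412.04157.

[7] Z. Liu and C. Li, "Asymptotic behavior of least squares estimator for nonlinear autoregressive models," *Sci. China Inf. Sci.*, 2023.

[8] Y. Li, T. Zhang, S. Das, J. Shamma, and N. Li, "Non-asymptotic system identification for linear systems with nonlinear policies," *IFAC-PapersOnLine*, 2023.

[9] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Systems Theory*, vol. 12, 1979.

[10] Yu. Brudnyi and M. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 37, pp. 344–355, 1973.

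[11] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[12] A. Brudnyi, "Local inequalities for plurisubharmonic functions," *Ann. of Math.*, vol. 149, pp. 511–533, 1999.

[13] F. Nazarov, M. Sodin, and A. Volberg, "Local dimension-free estimates for volumes of sublevel sets of analytic functions," *Israel J. Math.*, vol. 133, 2003, arXiv:math/0108213.

[14] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.

[15] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
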